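# Elasticity on Address Bits: A Maximal Class of Regular Guards for Decidable Array Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study universally quantified properties of finite arrays whose guards are finite automata reading the binary digits of the indices. The number of digits is unbounded, unquantified indices may be constrained by arbitrary automata, and indices and data are separate sorts. Call a guard *elastic* if, for some $n$, repeating an inner run of $n$-bit digits $n$ more times never changes its truth value.

We prove that satisfiability is decidable when all guards are elastic, over every data domain with a decidable quantifier-free theory. Allowing any one further regular guard makes it undecidable, already for arrays of bits. Elasticity is itself decidable, and over bits the resulting logic is Tower-complete.

Elastic guards include order, congruences and bitwise operations. Under a second encoding of indices they include the ancestor relation of a binary heap. As a consequence, a terminating procedure infers and checks invariants showing that the output of heapsort is sorted.

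## 1 Introduction

A quantified invariant is useful in automatic verification only if its verification conditions can be decided. Garg, Löding, Madhusudan and Neider [4] observed that the array property fragment [1] and the syntactic fragment of Strand [12] owe their decidability to a common restriction, called *elasticity*. A guard may compare quantified positions, but may not measure the distance between them. They expressed this restriction on automata that read a data structure cell by cell, and showed how to learn such automata.

This view misses arrays whose structure lies in the digits of their indices. A binary heap relates cell $y$ to cells $2y$ and $2y+1$. Bottom-up merge sort relates cells whose indices agree on their high bits. Indeed, [4] names heapsort as being out of reach of automatic white-box methods. The invariant learned for its heapsort benchmark describes the sorted output list, and says nothing about the heap.

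In this paper, we let guards be automata that read the *bits of the indices*, and we determine which such guards can be allowed. The answer is again a form of elasticity, and this time the condition is necessary as well as sufficient.

**A Dichotomy for Regular Guards:** For a set $\Gamma$ of regular relations on bit strings, the logic $\mathrm{AL}(\Gamma)$ consists of Boolean combinations of two kinds of formulas: universal array properties with guards from $\Gamma$, and arbitrary regular constraints on unquantified indices. Arrays are finite, indices have an arbitrary common width, and indices are not mixed with data. A relation is *digitwise* if it tests each digit separately in some base $2^d$, as the bitwise operations do. Theorems 1 and 2 together give our main result.

> Let $\Gamma$ be a set of regular relations containing the digitwise ones. If all members of $\Gamma$ are elastic, then satisfiability in $\mathrm{AL}(\Gamma)$ is decidable over every data domain with a decidable quantifier-free theory. Otherwise it is undecidable, already for one-dimensional arrays of bits.

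The positive half folds a model with wide addresses onto one with narrow addresses. The negative half uses the syntactic monoid of an arbitrary non-elastic guard to build a counter that no folding can shorten.

**Complexity:** With all elastic guards and arrays of bits, satisfiability is Tower-complete (Theorem 3). For a subclass of guards that includes those needed for heaps, the reduction to the data theory is elementary (Proposition 1).

**Heapsort:** We derive two decidable logics for finite arrays indexed by natural numbers (Corollary 1). The first has bitwise guards, with Presburger arithmetic on unquantified indices. The second has the heap ancestor relation as a guard, with doubling and addition of constants on unquantified indices. In both, the strongest inductive invariant over a given finite set of atoms is computable. For heapsort this invariant implies sortedness. We do not treat the permutation property.

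**Related Work:** The array property fragment [1] allows $\le$ and $=$ between quantified indices, and its instantiation method is developed further in [5, 9]. Habermehl, Iosif and Vojnar [8] allow difference and modular guards, with data restricted to integer difference constraints. These logics handle infinite arrays, which ours does not, but their guards stay within linear arithmetic. Unrestricted linear guards are undecidable even for arrays of bits [10].

Strand can state heap order for pointer-based trees, but it has no access to the level-by-level order in which an array stores the nodes. We know of no earlier decidable array logic that expresses the invariants of heapsort.

For bit-vectors, width reduction is known for quantifier-free bitwise formulas (see [11]). Niemetz et al. [13] handle parametric widths by translation into an undecidable logic. The result closest to ours in form is due to Guha, Manuel and Rishal [7], who characterize the monoids of regular guards that keep a two-variable logic on data words decidable. Their guards read the factor between two positions, and their criterion is different.

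We borrow several ideas. Lemma 2 is an argument of Green and Rees [6]. The maps in Proposition 1 are the ordered surjections studied by Sam and Snowden [15]. Identities like the one in Lemma 5 occur in the theory of periodic semigroup varieties [16]. The nested words in Appendix A follow the pattern of Stockmeyer's non-elementary lower bounds [18].

## 2 Overview

**Guards on Bits:** When bottom-up merge sort has finished the pass for run length $w$, a power of two, the array satisfies

$$\forall y_1,y_2.\;\bigl(y_1<y_2<\mathit{len}\;\wedge\;(y_1\text{ xor }y_2)<w\bigr)\Rightarrow a[y_1]\le a[y_2].\tag{1}$$

This guard is not definable in linear arithmetic. Write its arguments in binary, one below the other, and read the columns from left to right. Each comparison is settled by the first column where its two sides differ. Repeating a run of columns therefore has no effect on the guard.

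**Heapsort:** The following program sorts $a[1..\mathit{len}]$, where $\mathit{len}\ge1$.

```
l := floor(len/2) + 1;  r := len
while r > 1:
    if l > 1:  l := l - 1
    else:      swap(a[1], a[r]);  r := r - 1
    i := l
    while 2i <= r:
        c := 2i
        if c < r and a[c] < a[c+1]:  c := c + 1
        if a[i] >= a[c]:  break
        swap(a[i], a[c]);  i := c
```

Write $y\prec y'$ if $y\ge1$ and $y=\lfloor y'/2^j\rfloor$ for some $j\ge1$. The quantified parts of the outer invariant are

$$\forall y_1,y_2.\;(1\le y_1<y_2\le \mathit{len}\;\wedge\; r<y_2)\Rightarrow a[y_1]\le a[y_2],\tag{2}$$

$$\forall y_1,y_2.\;(l\le y_1\;\wedge\; y_1\prec y_2\;\wedge\; y_2\le r)\Rightarrow a[y_2]\le a[y_1].\tag{3}$$

The proof needs the tree order and the array order on the same cells. When indices are aligned at their leading digit, both orders are again settled by the first columns of certain kinds.

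**Folding:** Suppose we widen every address by copying some of its bits to new positions, using the same pattern for all addresses. This embeds a small array in a large one. If the embedding preserves the guards and its image contains the program's index variables, then every universal property of the large array holds in the small one. We show that for elastic guards, every sufficiently wide model has such an embedded copy that also satisfies the index constraints.

## 3 Array Properties with Regular Guards

An *address* of width $\ell\ge1$ is a word in $\{0,1\}^\ell$, with the most significant bit first. An $r$-tuple of addresses is a word of length $\ell$ over the alphabet $\{0,1\}^r$ of *columns*. An $r$-ary relation is *regular* if it is a regular language over this alphabet. Regular relations are given by finite automata.

Fix a data domain $D$ with equality, for which satisfiability of quantifier-free formulas is decidable. Formulas use *index variables* $p_1,\dots,p_m$ denoting addresses, data variables, and *arrays*. An array maps addresses, or tuples of addresses, to $D$.

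Let $\Gamma$ be a set of regular relations. A *$\Gamma$-property* is a formula $\forall y_1\dots y_k.\,\psi$ with $k\ge0$, where the $y_i$ range over addresses and $\psi$ is a Boolean combination of:

- *guards* $G(z_1,\dots,z_r)$ with $G\in\Gamma$;
- atomic formulas of $D$ over data variables and reads $a[z_1,\dots,z_r]$.

Here each $z_i$ is an index variable or a quantified variable. An *index constraint* is any regular relation applied to index variables. The formulas of $\mathrm{AL}(\Gamma)$ are the Boolean combinations of $\Gamma$-properties and index constraints. A *model* consists of a width and values for all variables and arrays that make the formula true.

**Definition 1.** A regular relation $G$ is *$n$-elastic*, for $n\ge 1$, if

$$\alpha\,x\,\beta\in G\iff\alpha\,x^{n+1}\beta\in G$$

whenever $|\alpha|\ge n$ and both $|x|$ and $|\beta|$ are positive multiples of $n$. It is *elastic* if it is $n$-elastic for some $n$.

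An $n$-elastic relation is $n'$-elastic for every multiple $n'$ of $n$. The $n$-elastic relations are closed under Boolean operations and under adding, permuting and identifying arguments. We use three families of examples.

- *Digitwise relations.* Cut a word into blocks of $d$ columns, starting from the right, so that only the leftmost block may be shorter. Require every block to lie in a fixed set. Such a relation is $d$-elastic. Equality and the graphs of bitwise operations are digitwise with $d=1$.
- *First-occurrence relations.* Membership depends only on the list of distinct columns in order of first appearance. Such a relation is 1-elastic. Comparisons between bitwise terms are examples.
- *Congruences.* Let $q$ be odd. The relation $y\equiv c\pmod{2^jq}$ is $n$-elastic if $n\ge j$, $q$ divides $n$, and $2^n\equiv1\pmod q$.

The relations $y_2=y_1+1$ and $y_2=2y_1$ are regular but not elastic. They remain available as index constraints.

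Elasticity can be read off the syntactic monoid. Let $G$ have column alphabet $\Sigma$ and syntactic morphism $h:\Sigma^*\to M$, and put $P=h(G)$. Choose $\omega\ge2$ such that $t^\omega$ is idempotent for all $t\in M$. Choose $d\ge2$ such that $S=h(\Sigma^d)$ satisfies $SS=S$. This is possible because $h(\Sigma)$ has an idempotent power in the finite monoid of subsets of $M$.

**Lemma 1.** *The relation $G$ is elastic if and only if*

$$a\,u\,x\,v\in P\iff a\,u\,x^{\omega+1}v\in P\qquad\text{for all }a\in M\text{ and }u,x,v\in S.\tag{4}$$

*In that case it is $d\omega$-elastic. In particular, elasticity is decidable.*

*Proof.* Let $n$ be a multiple of $d\omega$. The words whose length is a positive multiple of $n$ have image $S$, and the words of length at least $n$ have image $MS$. Also $x^{n+1}=x^{\omega+1}$ in $M$. Hence $n$-elasticity is equivalent to (4). Every elastic relation is $n$-elastic for some such $n$. ∎

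## 4 Deciding Formulas with Elastic Guards

Put the given formula in disjunctive normal form, and replace the quantified variables of negated properties by fresh index variables. It then suffices to consider formulas

$$I(p_1,\dots,p_m)\;\wedge\;\forall y_1\dots y_k.\,\psi\tag{5}$$

with $I$ regular. By Lemma 1 we can compute an $n$ such that all guards in $\psi$ are $n$-elastic. We regard each guard as a relation on all $m+k$ variables.

Let $A=(\{0,1\}^{m+k})^n$ and $B=(\{0,1\}^m)^n$. These are the alphabets of $n$-column blocks, for all variables and for the index variables respectively. For $w,w'\in A^*$, write $w\approx w'$ if

$$\alpha w\beta\in G\iff\alpha w'\beta\in G$$

for every guard $G$ in $\psi$, every $\alpha$ with at least $n$ columns, and every $\beta\in A^+$. This is a congruence on $A^*$. Its index is at most the product $K$ of the sizes of the guards' syntactic monoids. Elasticity says that $w^{n+1}\approx w$ for all $w$.

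**Lemma 2.** *If every letter of $t\in A^*$ occurs in $w\in A^*$, then $(wt)^nw\approx w$.*

*Proof.* Suppose a letter $c$ occurs in a word $w'$, say $w'=w_1cw_2$. Then

$$w'c\cdot w_2(cw_2)^{n-1}=w_1(cw_2)^{n+1}\approx w'.$$

So the last letter of $w'c$ can be cancelled by multiplying on the right. Cancelling the letters of $t$ one at a time gives a word $r$ with $wtr\approx w$. Hence $(wt)^nw\approx(wt)^{n+1}r\approx wtr\approx w$. ∎

For a word $w$ of length $N'$ and a map $\varphi:\{1,\dots,N\}\to\{1,\dots,N'\}$, write $w\circ\varphi=w_{\varphi(1)}\cdots w_{\varphi(N)}$. We say that $v\in B^N$ *folds onto* $u\in B^{N'}$ if there is a surjection $\varphi$ such that

$$v=u\circ\varphi\qquad\text{and}\qquad w\circ\varphi\approx w\ \text{ for every }w\in A^{N'}.$$

A single map must therefore work for all values of the quantified variables. Folding is reflexive and transitive, is compatible with concatenation, and preserves the set of letters of a word.

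**Lemma 3.** *Given a nondeterministic automaton over $B$ with $s$ states, one can compute numbers $L_0,L_1,\dots$ with the following property. If $v\in B^*$ has at most $b$ distinct letters and leads from state $q$ to state $q'$, then $v$ folds onto a word of length at most $L_b$ that leads from $q$ to $q'$.*

*Proof.* Every map $\theta:B\to A$ extends letter by letter to words. The *type* of $g\in B^*$ is the function sending each $\theta$ to the $\approx$-class of $\theta(g)$. There are at most $\kappa=K^{|A|^{|B|}}$ types. By Ramsey's theorem, we can compute $R$ such that every colouring of the pairs of an $R$-element set with $\kappa$ colours has a monochromatic subset of size $n+1$. Define

$$L_0=0,\qquad R_b=s\,R\,(b+1)^{L_{b-1}+1},\qquad L_b=R_b\,(L_{b-1}+1)+L_{b-1}.$$

We argue by induction on $b$. The case $b=0$ is trivial, and we may assume that $v$ has exactly $b\ge1$ distinct letters. Fix a run on $v$ from $q$ to $q'$.

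Write $v=z_1\cdots z_r\,z'$ by repeatedly removing the shortest prefix that contains all $b$ letters. The remainder $z'$ has fewer than $b$ letters, and so does each $z_i$ without its last position. Fold these factors by the induction hypothesis, keeping the states at their ends. Now each $z_i$ contains all $b$ letters and has length at most $L_{b-1}+1$, and $|z'|\le L_{b-1}$. If $r<R_b$, we are done.

Otherwise, at least $R$ of the factors $z_i$ equal the same word $z$ and end in the same state. Colour each pair of them by the type of the word strictly between them. A monochromatic set of size $n+1$ gives a factor

$$z\,g_1\,z\,g_2\cdots z\,g_n\,z$$

in which $g_1,\dots,g_n$ have the same type.

This factor folds onto $z$. Let $\varphi$ map each displayed copy of $z$ identically onto $z$. Let it map a position of $g_i$ carrying the letter $c$ to the first occurrence of $c$ in $z$. Given $w\in A^{|z|}$, choose $\theta$ so that $\theta(c)$ is the letter of $w$ at that first occurrence, for each $c$ in $z$. With $t=\theta(g_1)$, equality of types and Lemma 2 give

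$$w\circ\varphi=w\,\theta(g_1)\,w\cdots w\,\theta(g_n)\,w\approx(wt)^nw\approx w.$$

The first and last copies of $z$ end in the same state. Replacing the factor by $z$ therefore leaves a run from $q$ to $q'$, on a word of the same form with smaller $r$. Repeat until $r<R_b$. ∎

**Theorem 1.** *Let $\Gamma$ be the set of all elastic relations. Every satisfiable formula of $\mathrm{AL}(\Gamma)$ has a model whose width is bounded by a computable function of the formula. Consequently, satisfiability is decidable over every data domain with a decidable quantifier-free theory.*

*Proof.* Consider a model of (5) of width at least $3n$. Split the bit positions into a head of between $n$ and $2n-1$ bits, a body made of $n$-bit blocks, and a tail of $n$ bits. The bodies of the index variables form a word $v\in B^*$.

Take an accepting run of the automaton for $I$, and let that automaton read the body block by block. Lemma 3 gives a folding $\varphi$ of $v$ onto a word $u$ with $|u|\le L_{|B|}$ that leads between the same two states. Define new values $\bar p'$ of the index variables, with the old head, body $u$, and the old tail. They satisfy $I$ and have width at most $n(L_{|B|}+3)$.

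Let $\iota$ map each address of the new width to an address of the old width, by keeping its head and tail and replacing its body $w$ by $w\circ\varphi$. Then $\iota(\bar p')=\bar p$. By the definition of folding, each guard has the same value at $(\bar p',\bar y)$ as at $(\bar p,\iota(\bar y))$, for every $\bar y$.

Keep the data variables, and define new arrays by $a'[\bar z]=a[\iota(\bar z)]$. Every atom of $\psi$ now has the same value at $\bar y$ in the new structure as at $\iota(\bar y)$ in the old one. So the new structure is a model.

To decide satisfiability, enumerate the widths up to the bound and the values of $\bar p$ that satisfy $I$. For each choice, expand the quantifiers into a finite conjunction, evaluate the guards, and treat each array cell as a data variable. The result is a quantifier-free formula over $D$. ∎

For first-occurrence guards there is a much smaller bound.

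**Proposition 1.** *Suppose all guards in (5) are first-occurrence relations, and the automaton for $I$ has $s$ states. If (5) is satisfiable, it has a model of width at most $2^ms$.*

*Proof.* In the word formed by $\bar p$, mark the first occurrence of each column. Delete loops of an accepting run within the unmarked stretches, until each stretch has fewer than $s$ columns. At most $2^ms$ columns remain.

Let $\varphi$ send each retained position to its new place, and each deleted position to the new place of the marked position with the same column. For any word $w$ of the new length, $w\circ\varphi$ arises from $w$ by inserting columns that have already occurred further left. This preserves every first-occurrence relation. Conclude as in Theorem 1, with $\iota(y)=y\circ\varphi$. ∎

## 5 Undecidability of Every Other Regular Guard

**Rulers:** A *tiling system* consists of a finite set of tiles, horizontal and vertical compatibility relations $H$ and $V$, and a set of permitted tiles for each of the four sides of a square. An *$N$-tiling* assigns tiles to $\{0,\dots,N\}^2$ in accordance with these constraints.

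We use the standard encoding of computations (see [3]). From a Turing machine and an input, one can compute in polynomial time a tiling system with two properties. If the machine does not accept, there is no $N$-tiling for any $N$. If it accepts in $t$ steps, there is one with $N$ polynomial in $t$ and the input length.

A *ruler* is a formula with bit arrays $\mathit{Mark}[\cdot]$ and $\mathit{Step}[\cdot,\cdot]$ and index variables $\mathit{lo},\mathit{hi}$, such that every model contains a $\mathit{Step}$-path of marked addresses from $\mathit{lo}$ to $\mathit{hi}$. A model *has length $N$* if there is a map $\rho$ from the marked addresses to $\{0,\dots,N\}$ such that

- $\rho(\mathit{lo})=0$ and $\rho(\mathit{hi})=N$;
- $\rho(y')-\rho(y)\in\{0,1\}$ whenever $y,y'$ are marked and $\mathit{Step}[y,y']$ holds.

Truncating $\rho$ shows that such a model also has every smaller length.

**Lemma 4.** *Given a ruler and a tiling system, one can add guard-free properties of bit arrays to the ruler so that the following hold. If the result is satisfiable, there is an $N$-tiling for some $N$. If there is an $N$-tiling and the ruler has a model of length $N$, the result is satisfiable.*

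*Proof.* Introduce a bit array $\mathit{Par}[\cdot]$ and a tile-valued array $\mathit{Tile}[\cdot,\cdot]$, coded by several bit arrays. For all marked $y,y',z$ with $\mathit{Step}[y,y']$, require:

- if $\mathit{Par}[y]=\mathit{Par}[y']$, then $\mathit{Tile}[y,z]=\mathit{Tile}[y',z]$ and $\mathit{Tile}[z,y]=\mathit{Tile}[z,y']$;
- otherwise, $H(\mathit{Tile}[y,z],\mathit{Tile}[y',z])$ and $V(\mathit{Tile}[z,y],\mathit{Tile}[z,y'])$.

For marked $z$, also require $\mathit{Tile}[\mathit{lo},z]$, $\mathit{Tile}[\mathit{hi},z]$, $\mathit{Tile}[z,\mathit{lo}]$ and $\mathit{Tile}[z,\mathit{hi}]$ to be permitted on the respective sides.

Given a model, cut a path from $\mathit{lo}$ to $\mathit{hi}$ into maximal runs on which $\mathit{Par}$ is constant. Along the path, $\mathit{Tile}$ depends only on the runs of its two arguments, and so defines a tiling. Conversely, given an $N$-tiling $\tau$ and a model of length $N$, set $\mathit{Par}[y]=\rho(y)\bmod2$ and $\mathit{Tile}[y,z]=\tau(\rho(y),\rho(z))$. ∎

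**Three Obstructions:** The next lemma lists the ways in which elasticity can fail.

**Lemma 5.** *Let $T$ be a finite semigroup with $TT=T$ in which every $t^\omega$ is idempotent, where $\omega\ge2$. Suppose $ux^{\omega+1}v\ne uxv$ for some $u,x,v\in T$. Then one of the following holds.*

- **(A)** *There are idempotents $e,f$ and an element $g=egf$ such that no product of factors from $\{e,f,g\}$ with two or more factors $g$ equals $g$.*
- **(B)** *There are idempotents $e,f$ and elements $q=eq$ and $z=zf$ such that $qz^{\omega+1}\ne qz$ and $fz^{\omega+1}=fz$.*
- **(C)** *Condition (B) holds with all products reversed.*

*Proof.* Let $T^1$ be $T$ with an identity adjoined. For $a,b\in T^1$, iterating $g=agb$ gives $g=a^\omega gb^\omega$. Hence

$$g=agb\quad\Longrightarrow\quad g=a^\omega g=gb^\omega.\tag{6}$$

Also, every $t\in T$ has the form $t_1et_2$ with $t_1,t_2\in T$ and $e$ idempotent. To see this, write $t$ as a product of $|T|+2$ elements. Two proper prefix products coincide, say $t_1=t_1c$, and we can insert $e=c^\omega$ after $t_1$.

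*Case 1: some $g=egf$, with $e,f$ idempotent, satisfies $g^{\omega+1}\ne g$.* If $e,f,g$ do not witness (A), then $g=a\,g\,t\,g\,b$ with $a,t,b\in T^1$. By (6), $g=g(tgb)^\omega$, which has the form $(gt)\,g\,b'$. By (6) again, $g=(gt)^\omega g$. So $g=grg$ for some $r\in T$.

The elements $e'=gr$ and $f'=rg$ are idempotent, and $g=e'gf'$. Consider a product of factors from $\{e',f',g\}$ with at least two factors $g$. Somewhere in it, a factor $g$ or $f'$ is directly followed by a factor $g$ or $e'$. The product therefore has the form $a\,g\,g\,b$ with $a,b\in T^1$.

If this product were $g$, then (6) would give $g=g(gb)^\omega=g\cdot g\cdot c$ for some $c$. A further use of (6) would give $g=g^\omega g$, a contradiction. Thus $e',f',g$ witness (A).

*Case 2: every such $g$ satisfies $g^{\omega+1}=g$.* If $z=zf$ with $f$ idempotent, then $fz=f(fz)f$, and so $fz^{\omega+1}=(fz)^{\omega+1}=fz$. Suppose in addition that $tz^{\omega+1}\ne tz$ for some $t\in T$. Write $t=t_1et_2$ and put $q=et_2$. Then (B) holds. The symmetric situation gives (C).

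Suppose neither situation occurs. Write $x=x_1ex_2$, and put $z=x_1e$ and $\tilde z=ex_2$, so that $x=z\tilde z$. For all $t\in T$ we have $tz=tz^{\omega+1}$ and $\tilde zt=\tilde z^{\omega+1}t$. With $g=z^{\omega+1}\tilde z^{\omega+1}$, it follows that $ux^jv=ug^jv$ for every $j\ge1$. But $g=z^\omega g\tilde z^\omega$, so $g^{\omega+1}=g$. This gives $ux^{\omega+1}v=uxv$, contrary to the hypothesis. ∎

Each of the three obstructions yields a ruler.

**Theorem 2.** *Let $G$ be a regular relation that is not elastic. There is a finite set $\Gamma$, consisting of $G$ and digitwise relations, such that satisfiability in $\mathrm{AL}(\Gamma)$ is undecidable for one-dimensional arrays of bits.*

*Proof.* Use the notation of Lemma 1. Condition (4) fails for some $a=h(\alpha)$ and $u,x,v\in S$. Call $s,s'\in S$ equivalent if

$$a\,s_1\,s\,s_2\in P\iff a\,s_1\,s'\,s_2\in P\qquad\text{for all }s_1,s_2\in S.$$

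This is a congruence on $S$, and the quotient $T$ satisfies $TT=T$. Writing $u=s_1u'$ and $v=v's_2$ shows that $u'x^{\omega+1}v'\ne u'xv'$ in $T$. So Lemma 5 applies to $T$.

For a word $w$ made of $N\ge1$ blocks of $d$ columns, let $\mathrm{val}(w)\in T$ be the class of $h(w)$. It is determined by the finitely many tests $\alpha\mu w\nu\in G$ with $\mu,\nu\in\Sigma^d$. All these words have the same length, so the tests can be made within one model.

An index constraint forces the width to be $|\alpha|+d(N+2)$ for some $N\ge1$. For all $\mu,\gamma,\nu\in\Sigma^d$, it supplies a tuple of index variables spelling $\alpha\mu\gamma^N\nu$. Number the $N$ inner blocks from left to right.

A *set* is an address that is constant on each inner block and zero elsewhere. We identify it with a subset of $\{1,\dots,N\}$. The index constraint also supplies the sets $\emptyset$, $\{1\}$, $\{N\}$ and $\{1,\dots,N\}$. Being a set is then expressible by digitwise guards, and we require $\mathit{Mark}$ to hold exactly for sets.

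Fix a block in $\Sigma^d$ representing each element of $T$. Suppose $w$ is specified by partitioning $\{1,\dots,N\}$ into a fixed number of sets and placing a fixed element of $T$ on each part. The addresses spelling $\alpha\mu w\nu$ are bitwise functions of these sets and the index variables. Any condition on $\mathrm{val}(w)$ can therefore be the premise of a property: we name those addresses by further quantified variables, define them by digitwise guards, and test them with $G$.

*Case (A).* For sets $X\subseteq Y$, let $w$ carry $e$ on $X$, $g$ on $Y\setminus X$, and $f$ elsewhere. Require

$$\mathrm{val}(w)=g\;\Rightarrow\;\mathit{Step}[X,Y].$$

Take $\mathit{lo}=\emptyset$ and $\mathit{hi}=\{1,\dots,N\}$. Since $eg=g=gf$, the premise holds for $X=\{1,\dots,i\}$ and $Y=\{1,\dots,i+1\}$. So the formula is a ruler.

By (A), the premise implies $|Y\setminus X|\le1$. With the least possible interpretation of $\mathit{Step}$, the map $\rho(X)=|X|$ shows that the model has length $N$.

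*Case (B).* For sets $W\subseteq X\subseteq Y$, let $w$ carry $e$ on $W$, $q$ on $X\setminus W$, $z$ on $Y\setminus X$, and $f$ elsewhere. Require

$$\mathrm{val}(w)\,z^\omega\ne\mathrm{val}(w)\;\Rightarrow\;\mathit{Step}[X,Y].$$

Take $\mathit{lo}=\{1\}$ and $\mathit{hi}=\{1,\dots,N\}$. If $W,X,Y$ are the initial segments of sizes $i-1,i,i+1$, then $\mathrm{val}(w)=qz$ and the premise holds. So the formula is a ruler.

The premise implies $\max Y\le\max X+1$, where $\max\emptyset=0$. Indeed, suppose $j=\max Y\ge\max X+2$. Then block $j$ carries $z$, all later blocks carry $f$, and block $j-1$ carries $z$ or $f$. Since $z=zf$, we get $\mathrm{val}(w)=tfz$ for some $t\in T$. Then $\mathrm{val}(w)z^\omega=tfz^{\omega+1}=\mathrm{val}(w)$, so the premise fails.

With the least possible interpretation of $\mathit{Step}$, the map $\rho(X)=\max(X\cup\{1\})-1$ shows that the model has length $N-1$.

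*Case (C).* Argue as in Case (B), with the order of the inner blocks reversed.

In every case we have a fixed ruler with models of unbounded length. Lemma 4 then reduces acceptance by Turing machines to satisfiability.

Finally, $\mathit{Step}$ and $\mathit{Tile}$ matter only at pairs of sets. Store the entry for $(X,Y)$ at the address that takes the first bit of each block from $X$ and the other bits from $Y$. This pairing is digitwise, and it is injective on sets because $d\ge2$. So one-dimensional arrays suffice. ∎

The digitwise guards fix where blocks are cut. Cutting them from the left instead gives a mirror image of the whole dichotomy.

## 6 The Complexity of Satisfiability

Tower is the class of problems decidable in time bounded by a tower of exponentials whose height is elementary in the input size. Completeness is with respect to elementary reductions [17].

**Theorem 3.** *With all elastic guards and arrays of bits, satisfiability is Tower-complete. The lower bound holds for one-dimensional arrays.*

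*Proof.* In Section 4, the numbers $n$, $K$, $s$, $|A|$, $|B|$ and $R$ are elementary in the size of the formula. The recurrence for $L_b$ is applied $|B|$ times, and each application adds a bounded number of exponentials. The remaining search is elementary in $L_{|B|}$ and the formula size. This gives the upper bound. The lower bound is proved in Appendix A. ∎

## 7 Arrays over the Natural Numbers and Invariant Inference

We now let indices range over $\mathbb N$, with every quantifier bounded by an index variable. Indices and data remain separate sorts.

**Corollary 1.** *For such formulas, over any data domain with a decidable quantifier-free theory, satisfiability is decidable in each of the following cases.*

1. *Guards are congruences and comparisons of terms built with bitwise and, or, xor. Index constraints are Presburger formulas and the predicate "$p$ is a power of two".*
2. *Guards are $<$, $=$ and $\prec$. Index constraints are these relations and $p=c$, $p=p'+c$, $p=2p'$ and $p\equiv c\pmod q$, for constants $c,q$.*

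*Proof.* For (1), write numbers in binary with leading zeros. The guards are elastic, and Presburger-definable relations are regular [2]. Since quantifiers are bounded, any width that accommodates the index variables gives the same truth value as $\mathbb N$. Apply Theorem 1.

For (2), code a number by a pair $(b,m)$ of addresses. If the first 1 of $m$ is at position $\lambda$, the pair codes the number with binary expansion $1b_1\cdots b_{\lambda-1}$. If $m$ has no 1, the pair codes zero. At width $\ell$, exactly the numbers below $2^\ell$ have codes.

Consider codes $(b,m)$ and $(b',m')$ of positive numbers $y$ and $y'$, with positions $\lambda$ and $\lambda'$. Let $\delta$ be the first position where $b$ and $b'$ differ, or $\infty$ if there is none. Then

- $y=y'$ if and only if $\lambda=\lambda'\le\delta$;
- $y\prec y'$ if and only if $\lambda<\lambda'$ and $\lambda\le\delta$;
- $y<y'$ if and only if either $\lambda<\lambda'$, or $\delta<\lambda=\lambda'$ and $b_\delta=0$.

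Each of $\lambda,\lambda',\delta$ is the first position whose column lies in a fixed set. So all three relations, including their cases for zero, are first-occurrence relations.

The index constraints are regular on codes. Doubling appends a zero, and congruences are computed from left to right. Adding one either changes a suffix $01^j$ to $10^j$, or changes the whole expansion $1^j$ to $10^j$. Adding a constant is a composition of such steps.

Make each array two-dimensional, and add the property that codes of the same number carry equal values. Since quantifiers are bounded, the result is satisfiable exactly when the original formula is. Apply Theorem 1 or Proposition 1. ∎

The two cases cannot be merged. Write $\preceq$ for the reflexive closure of $\prec$. For $x,y\ge1$, we have $y=2^jx$ for some $j\ge 0$ exactly when $2x\preceq2y$ and $2x\not\preceq2y-1$. Pheidas [14] proved that the existential theory of $(\mathbb N,0,1,+)$ with the relation "$y=2^jx$ for some $j$" is undecidable. So unrestricted addition together with $\prec$ is undecidable even without arrays.

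**Inferring Invariants:** Consider a program with finitely many locations whose initial condition, transitions and assertions are written in one of these two logics. An assignment $a[p]:=x$ is expressed by

$$a'[p]=x\;\wedge\;\forall y\le\mathit{len}.\,(y\ne p\Rightarrow a'[y]=a[y]).$$

Fix $k$ and a finite set of guards and data atoms over $y_1,\dots,y_k$ and the program variables. A *candidate* assigns to each location a property $\forall\bar y\le\mathit{len}.\,\psi$, where $\psi$ is a Boolean combination of these atoms.

**Corollary 2.** *The strongest inductive candidate is computable, and it is decidable whether some inductive candidate implies the assertions.*

*Proof.* There are finitely many candidates up to propositional equivalence. By Corollary 1 we can test each for inductiveness. The conjunction of the inductive candidates is again an inductive candidate, and we test it against the assertions. ∎

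**Heapsort:** Take the two loop heads as locations and $k=2$. Use the guards $<$, $=$, $\prec$ on $y_1,y_2,1,l,r,i,\mathit{len}$, and the single data atom $a[y_1]\le a[y_2]$. Formula (3) fits this form after exchanging $y_1$ and $y_2$. The transitions belong to case 2 of Corollary 1.

Let $J$ be $1\le l\le r\le\mathit{len}\wedge(l>1\Rightarrow r=\mathit{len})$. At the outer loop, take $J$, (2) and (3). At the inner loop, take $J$, $l\le i\le r$, (2), and (3) with the extra premise $y_1\ne i$. The bounds on the variables are immediate. The quantified parts are inductive for the following reasons.

- Initially, (2) and (3) hold vacuously.
- Decrementing $l$ adds to (3) only pairs with $y_1=i$.
- When $l=1$, (3) makes $a[1]$ a maximum of $a[1..r]$. The swap therefore extends (2) by one cell, and can violate (3) only for $y_1=1=i$.
- An inner swap puts a maximum of the subtree of $i$ at $i$. It preserves the set of values below each proper ancestor of $i$. Afterwards (3) can fail only for $y_1=c$. The swap stays within $a[1..r]$, so (2) is preserved.
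- When the inner loop ends, $a[i]$ is at least the values of its children in $a[1..r]$, if there are any. This restores (3) for $y_1=i$.

On termination $r=1$, and (2) says that the array is sorted. The procedure of Corollary 2 therefore proves sortedness, given only the atoms above.

**Future Work:** We have not implemented these procedures. Since guards are automata, one could search for invariants with the learning algorithm of [4], run over columns of bits, in place of enumeration. We also leave open the classification of guard sets that omit the digitwise relations, and the extension to infinite arrays.

## Appendix A

We prove the lower bound in Theorem 3. For each $h\ge1$, we build a ruler of size elementary in $h$ that has a model whose length grows like a tower of height $h$.

**Nested words.** The words of level 0 are the letters $0$ and $1$. A word of level $j\ge1$ has the form

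$$X_1\sigma_1X_2\cdots\sigma_{r-1}X_r\qquad(r\ge1).$$

Its *children* $X_i$ have level $j-1$. The separators $\sigma_i$ alternate between two letters $\sharp_j$ and $\flat_j$, starting with $\sharp_j$. The words of level $h$ form a regular language with an automaton of size exponential in $h$. An index constraint requires some index variables to spell such a word $v$, one letter per column. It also supplies the all-zero and all-one addresses $\mathbf0$ and $\mathbf1$.

**Names.** Fix an occurrence in $v$ of a level-$j$ word as above, and an address $y$. Let $i(y)$ be the least $i$ such that $y$ has a 1 at the position of $\sigma_i$, or $r$ if there is no such $i$. Then $i(\mathbf1)=1$ and $i(\mathbf0)=r$, and every value in between is attained. Define two *selectors*:

$$\mathrm{cur}(y)=X_{i(y)},\qquad\mathrm{prev}(y)=X_{\max(i(y)-1,\,1)}.$$

A *name* of level $j$ is a sequence of $h-j$ selectors. Applied in turn to $v$, they pick out an occurrence of a level-$j$ word. For each of the $2^h$ patterns of selectors, we need a guard saying that the level-0 name with that pattern denotes the letter $1$.

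These guards can be chosen 1-elastic. A *cut* replaces a word of columns by its longest prefix, or its longest suffix, whose set of columns belongs to a fixed nonempty family closed under subsets. Both selectors are compositions of cuts:

- Both first take the longest prefix in which $y$ has no 1 at a level-$j$ separator.
- Then $\mathrm{cur}$ takes the longest suffix without a level-$j$ separator.
- Instead, $\mathrm{prev}$ takes the longest suffix not containing both $\sharp_j$ and $\flat_j$, and then the longest prefix of that suffix without a level-$j$ separator.

Define the guard on arbitrary words as "the result of the cuts contains the letter $1$".

A prefix cut sends $\alpha x\beta$ and $\alpha xx\beta$ either to the same word, or to words $\alpha x\beta'$ and $\alpha xx\beta'$. The second alternative occurs when the set of columns of $\alpha x$ belongs to the family. Suffix cuts behave symmetrically. So replacing a factor $x$ by $xx$ never changes the guard.

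A nondeterministic automaton of elementary size recognizes the guard. It guesses the $O(h)$ cut positions, and records the columns adjacent to them and the sets of columns between them.

**The ruler.** For names $\xi,\eta$ of equal level, introduce bit arrays $\mathit{Eq}[\xi,\eta]$ and, at positive levels, $\mathit{Pre}[\xi,y,\eta,z]$. There is one array for each pair of selector patterns, indexed by the addresses involved. Abbreviate $\mathit{Eq}[\xi.\mathrm{cur}(y),\,\xi.\mathrm{prev}(y')]$ by $\mathit{Next}(\xi,y,y')$. We impose the following properties, with all addresses other than $\mathbf 0$ and $\mathbf 1$ universally quantified.

1. If level-0 names $\xi,\eta$ denote the same letter, then $\mathit{Eq}[\xi,\eta]$.
2. $\mathit{Eq}[\xi.\mathrm{cur}(\mathbf1),\eta.\mathrm{cur}(\mathbf1)]\Rightarrow\mathit{Pre}[\xi,\mathbf1,\eta,\mathbf1]$.
3. $\mathit{Pre}[\xi,y,\eta,z]\wedge\mathit{Next}(\xi,y,y')\wedge\mathit{Next}(\eta,z,z')\wedge\mathit{Eq}[\xi.\mathrm{cur}(y'),\eta.\mathrm{cur}(z')]\Rightarrow\mathit{Pre}[\xi,y',\eta,z']$.
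4. $\mathit{Pre}[\xi,\mathbf0,\eta,\mathbf0]\Rightarrow\mathit{Eq}[\xi,\eta]$.

Mark all addresses, and set $\mathit{lo}=\mathbf1$ and $\mathit{hi}=\mathbf0$. Let $\mathit{Step}[y,y']$ be equivalent to $\mathit{Next}(\varepsilon,y,y')$, where $\varepsilon$ is the empty name.

In every model, $\mathit{Eq}[\xi,\eta]$ holds whenever $\xi$ and $\eta$ denote equal words. This follows by induction on the level, with property 1 as the base case. For the step, choose addresses $\mathbf1=y_1,\dots,y_r=\mathbf0$ that select the successive children of $\xi$, and likewise for $\eta$. If $r=1$, use the sequence $\mathbf1,\mathbf0$. By induction, consecutive addresses satisfy $\mathit{Next}$ and corresponding children satisfy $\mathit{Eq}$. Properties 2–4 then give $\mathit{Eq}[\xi,\eta]$.

The same choice of addresses for $v$ itself is a $\mathit{Step}$-path from $\mathit{lo}$ to $\mathit{hi}$. So the formula is a ruler.

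**A long model.** Call a word *good* if it has level 0, or if its children are good and pairwise distinct. Let $v$ be good. Interpret $\mathit{Eq}$ as equality of the denoted words. Let $\mathit{Pre}[\xi,y,\eta,z]$ say that the first $i(y)$ children of $\xi$ and the first $i(z)$ children of $\eta$ form the same sequence.

Properties 1, 2 and 4 clearly hold. Since siblings are distinct, $\mathit{Next}(\xi,y,y')$ implies that either $i(y')=i(y)+1$ or $i(y')=i(y)=1$. In property 3, one side cannot advance while the other stays, because the $\mathit{Eq}$ premise would then make a second child equal to the first. So property 3 holds as well. If $v$ has $r$ children, the map $\rho(y)=i(y)-1$ shows that this model has length $r-1$.

Let $c_j$ be the number of good words of level $j$. Then $c_0=2$ and $c_{j+1}\ge2^{c_j}$. Some good word of level $h$ has $c_{h-1}$ children, so the ruler has a model of length $c_{h-1}-1$.

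Now take a machine whose running time is a tower of elementary height, and an input. Choose $h$, elementary in the input length, so that $c_{h-1}-1$ exceeds the side of the tiling given by an accepting run. By Lemma 4, we obtain in elementary time a formula that is satisfiable exactly when the machine accepts.

**One dimension.** By repeating arguments, assume that all arrays have the same dimension $d$. Require the width to be a multiple of $d$, and cut addresses into blocks of $d$ bits. Let every guard and index constraint read only the last column of each block. A 1-elastic guard then becomes $d$-elastic.

Store $a[y_1,\dots,y_d]$ at the address each of whose blocks lists the last bits of the corresponding blocks of $y_1,\dots,y_d$. This address is defined by a digitwise guard. Models of the new formula of width $d\ell$ correspond to models of the old formula of width $\ell$, and all arrays are now one-dimensional. ∎
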